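# Vortices and Magnetization in the Planar Rotator at Fixed Low Temperature: the Kirchhoff–Onsager Ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nearest neighbor planar rotator (XY model) on a lattice rectangle of size $N$ and fixed rational aspect ratio, with a piecewise $C^2$ boundary condition $g$ of degree $d$. The temperature is sufficiently low but fixed, and $N\to\infty$. We prove that the system carries $|d|$ free vortices, whose positions remain random. Their law is proportional to $e^{-KW_g}$, where $W_g$ is the Kirchhoff–Onsager hamiltonian and $K$ is the renormalized stiffness. We obtain the free energy of the boundary condition up to $o(1)$, the scaling limit of the current, and the normalized magnetization profile, which is an average of canonical harmonic maps.

**KEY WORDS:** planar rotator, vortex, Kirchhoff–Onsager hamiltonian, Kosterlitz–Thouless phase, renormalization

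## INTRODUCTION

Two-dimensional spin systems with $O(2)$ symmetry have no spontaneous magnetization, and their low temperature phase is recognized instead by the behavior of vortices. Kosterlitz and Thouless [16] argued that a free vortex in a sample of size $N$ has free energy $(\pi K-2)\log N$, where $K$ is the stiffness. Vortices are then bound in dipoles when $K$ is large. Fröhlich and Spencer [13] proved the resulting power law decay of correlations.

Free vortices can still be forced into the sample by a boundary condition of degree $d\neq0$. El Bouanani and Rouleux [10, 11] examined this situation for Kac's version of the rotator. They replaced the Gibbs measure by a free energy functional and computed its local minimizers numerically. They observed that the degree is conserved, that vortices are generically simple, and that the free energy minus the Kirchhoff–Onsager hamiltonian grows roughly linearly with $d$. They left open how this picture relates to the Gibbs measure in the thermodynamic limit.

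Rigorous answers exist when the temperature is zero or tends to zero. Bethuel, Brezis and Hélein [5] showed that Ginzburg–Landau vortices minimize a renormalized energy $W_g$; see Ref. 2 for lattice models. Hairer and Seong [15] recently proved that the Ginzburg–Landau Gibbs measure concentrates on these minimizers when the inverse temperature grows slightly faster than the inverse square of the core size. Under a stronger condition they also described the fluctuations of a single vortex.

At fixed temperature, dipoles occur with positive density and screen all interactions. Renormalization methods control this effect for the Coulomb gas [9, 12] and the discrete Gaussian model [4]. Gaussian limits for the spin fields of the low temperature Villain and XY models were obtained in Ref. 19; see also Ref. 20 for the Villain model. A Gaussian limit does not describe the sector of degree $d$, whose relative weight is a large negative power of $N$. We know of no earlier determination of this weight, or of the law of the free vortices, at fixed temperature.

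Here we determine both for the rotator with nearest neighbor cosine interaction, on rectangles and at sufficiently low temperature. The three observations above persist, with two changes: the coupling is renormalized, and the minimizers of $W_g$ are replaced by Onsager's canonical ensemble [18]. We do not treat Kac potentials, general domains, or temperatures close to the transition.

In Sec. 1 we state the theorems. In Sec. 2 we formulate a lattice version, which compares the rotator with a gas of exactly $d$ charges.

In Secs. 3 and 4 we set up a renormalization of the dual height model. We use the polymer method of Brydges [8], a polynomial decomposition of the covariance in the spirit of Ref. 3, the reblocking of Ref. 1, and complex translations as in Refs. 9 and 13. The Bessel weights of the rotator do not have Gaussian tails, and we introduce a norm adapted to this difficulty.

In Sec. 5 we follow the flow. The first smoothing step is taken from Ref. 4, and the stiffness is tuned as in Ref. 6. The main point is to identify the leading term in every charge sector, although all these terms tend to zero.

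In Sec. 6 we compute the partition function and the magnetization. In Sec. 7 we pass to the limit, and show by an entropy argument that the vortex fugacity does not vanish.

## 1. THE KIRCHHOFF–ONSAGER ENSEMBLE

Let $\Omega=[0,p_1]\times[0,p_2]$, with $p_1,p_2$ positive integers. Let $g:\partial\Omega\to\mathbb S^1$ be continuous, $C^2$ on each closed side, and of degree $d$. After conjugating the spins if necessary, we assume $d\ge0$.

Each site $x\in N\Omega\cap\mathbb Z^2$ carries an angle $\theta_x$, with $e^{i\theta_x}=g(x/N)$ on the boundary. A *bond* $e$ is a pair of nearest neighbors with at least one interior site, given a fixed orientation. The partition function is
$$Z_N(g)=\int\exp\Big(\beta\sum_e\cos\nabla_e\theta\Big)\prod_{x\ \rm interior}\frac{d\theta_x}{2\pi},$$
and $\langle\cdot\rangle_g$ denotes the Gibbs expectation.

Let $G$ be the mean zero Neumann Green function of $\Omega$, so that $G(x,x')=-\frac1{2\pi}\log|x-x'|+G^{\rm reg}(x)+o(1)$ as $x'\to x$. Let $\mu=\frac1{2\pi}\,{\rm d}\arg g$, a measure on $\partial\Omega$ of mass $d$. For distinct interior points $a=(a_1,\dots,a_d)$ put $\delta_a=\sum_i\delta_{a_i}$ and
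$$W_g(a)=2\pi^2\Big[\sum_{i\ne k}G(a_i,a_k)+\sum_iG^{\rm reg}(a_i)-2\sum_iG\mu(a_i)+(\mu,G\mu)\Big].$$
This is the renormalized energy of Ref. 5. It equals the Kirchhoff–Onsager hamiltonian $-\pi\sum_{i\neq k}\log|a_i-a_k|$ plus the interaction with the boundary. The *canonical harmonic map* $u_a$ is the $\mathbb S^1$-valued map, equal to $g$ on $\partial\Omega$, whose phase has gradient
$$j_a=-2\pi\nabla^\perp G(\delta_a-\mu),\qquad\nabla^\perp=(-\partial_2,\partial_1).$$

**Theorem 1.1.** *There is $\beta_0$ with the following property. For every $\beta\ge\beta_0$ there are numbers $K=\beta-\frac14+O(\beta^{-1/8})$ and $z>0$, depending only on $\beta$, such that for all $\Omega$, $g$ and $d$ as above*
$$\lim_{N\to\infty}N^{d(\pi K-2)}\,\frac{Z_N(g)}{Z_N(1)}=\frac{z^d}{d!}\int_{\Omega^d}e^{-KW_g(a)}\,da .$$

Let $\mathbf P_g$ be the probability measure on $\Omega^d$ proportional to $e^{-KW_g(a)}da$. For a smooth vector field $A$ with compact support in the interior of $\Omega$, let $A_e$ be its integral along $e/N$. The *current* tested against $A$ is
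$$J_N(A)=\beta\sum_eA_e\sin\nabla_e\theta .$$
The rotator on $\mathbb Z^2$ has a unique translation invariant Gibbs state [7]. Let $c_\beta$ be the mean of $\cos\nabla_e\theta$ in that state.

**Theorem 1.2.** *Under the assumptions of Theorem 1.1:*

*(i) We have $\sigma^2:=\beta c_\beta-K\ge0$. Under $\langle\cdot\rangle_g$, the Laplace transforms and the finite dimensional distributions of $J_N$ converge to those of*
$$\mathcal J=K\,j_a+\sqrt K\,\nabla\Phi+\sigma\,\xi .$$
*Here $a$ has law $\mathbf P_g$, $\Phi$ is the Dirichlet Gaussian free field, $\xi$ is vector white noise, and the three are independent.*

*(ii) If $y_N$ are sites and $y_N/N$ tends to an interior point $y$, then*
$$\lim_{N\to\infty}\frac{\langle e^{i\theta_{y_N}}\rangle_g}{\langle e^{i\theta_{y_N}}\rangle_1}=\int u_a(y)\,\mathbf P_g(da).$$

**Remark.** For $\beta_0$ large, the vortices can be read off from a single sample of $\mathcal J$. Indeed $\mathcal J(-\nabla^\perp f)/2\pi K$ equals $\sum_if(a_i)$ plus a centered Gaussian of variance at most $\|\nabla f\|_2^2/K^2$. Take $f=1$ on $B(x,r^2)$ and $f=0$ outside $B(x,r)$, with $0\le f\le1$ and $\|\nabla f\|^2_2\le C/|\log r|$. The Gaussian exceeds $1/4$ in modulus with probability at most $2r^{cK^2}$. Let $r=2^{-k}$ and let $x$ run over a grid of mesh $r^2$. By the Borel–Cantelli lemma, the set of grid points where the reading exceeds $1/2$ converges almost surely to $\{a_1,\dots,a_d\}$.

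## 2. DUALITY AND THE COULOMB GAS

Let $\Lambda$ be the set of plaquettes, identified with a rectangle of $\mathbb Z^2$. Its edges correspond to the bonds. For $h$ on $\Lambda$, let $\partial_eh$ be the value of $h$ on the left of $e$ minus its value on the right. For $v$ on bonds, let $\operatorname{curl}v(x)$ be the counterclockwise sum of $v$ over the bonds around $x\in\Lambda$. Then
$$\sum_e\partial_eh\;v_e=(h,\operatorname{curl}v),$$
and $D=\operatorname{curl}\partial\ge0$ is the graph Laplacian of $\Lambda$. We write $D^{-1}$ for its inverse on functions of mean zero. The fields $\partial h$ are exactly those with zero divergence at the interior sites.

Let $Z_N(g,A)$ be the partition function with $\nabla_e\theta-A_e$ in place of $\nabla_e\theta$. Let $2\pi\rho(x)$ be $\operatorname{curl}A(x)$ plus the increment of $\arg g$ along the sides of $x$ that lie on the boundary. Thus $\sum_x\rho(x)=d$. Expanding $e^{\beta\cos u}=\sum_nI_n(\beta)e^{inu}$ and integrating out the angles, we get
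$$Z_N(g,A)=\sum_{h\in\mathbb Z^\Lambda/\mathbb Z}e^{-2\pi i(h,\rho)}\prod_eI_{\partial_eh}(\beta).\tag{2.1}$$

For $a\in\Lambda^d$ define the Coulomb energy
$$\mathcal E(a)=2\pi^2\big(\delta_a-\rho,\,D^{-1}(\delta_a-\rho)\big).$$
When $A=0$, the field $v^a=2\pi\,\partial D^{-1}(\delta_a-\rho)$ has curl $2\pi(\delta_a-\rho)$. Hence there is a unique spin configuration $e^{i\Theta^a}$, equal to $g$ on the boundary, with $\nabla\Theta^a=v^a$ modulo $2\pi$. For an interior site $y$ put $Z^y_N(g)=Z_N(g)\langle e^{i\theta_y}\rangle_g$.

**Proposition 2.1.** *For $\beta$ large there are $K=\beta-\frac14+O(\beta^{-1/8})$ and $z_0\in\mathbb C$, depending only on $\beta$, such that, with $\lambda=\pi K-2$,*
$$\frac{Z_N(g,A)}{Z_N(1)}=\frac{z_0^d}{d!}\sum_{a\in\Lambda^d}e^{-K\mathcal E(a)}+O(N^{-\lambda d-1+o(1)}),\tag{2.2}$$
$$\frac{Z^y_N(g)}{Z^y_N(1)}=\frac{z_0^d}{d!}\sum_{a\in\Lambda^d}e^{i\Theta^a(y)}e^{-K\mathcal E(a)}+O(N^{-\lambda d-1+o(1)}).\tag{2.3}$$

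The proof occupies Secs. 3–6. For the moment $K$ is a large parameter, and we set
$$b=K^{-1/2},\qquad\nu=2\pi\sqrt K,\qquad w(t)=e^{t^2/2}I_{t/b}(\beta)/I_0(\beta)\quad(t\in b\mathbb Z).$$
With $\psi=bh$, the summand in (2.1) is a constant times
$$e^{-(\psi,D\psi)/2}\,e^{-i\nu(\psi,\rho)}\prod_ew(\partial_e\psi).\tag{2.4}$$

## 3. SCALES AND NORMS

Let $j_0$ be a large absolute constant. For $j\ge j_0$ put
$$L_j=2^j,\qquad\ell_j=2^{j(j-1)/2},\qquad M_j=\exp(j^{3/2}).$$
Thus $\ell_{j+1}=L_j\ell_j$. We shall often use that, as $j\to\infty$,
$$j=L_j^{o(1)},\qquad L_j=M_j^{o(1)},\qquad M_j=\ell_j^{o(1)}.$$
At scale $j$, $\Lambda$ is any rectangle with sides at least $\ell_j$. In Secs. 3 and 4, constants are absolute unless we say otherwise.

### 3.1. Covariances

For $t=4\pi\sin^2u$ let
$$r_k(t)=\Big(\frac{\sin2^ku}{2^k\sin u}\Big)^{10}=\prod_{0\le i<k}\cos^{10}(2^iu).$$
This is a polynomial in $t$ of degree less than $5\cdot2^k$. On $[0,8]$,
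$$0\le r_{k+1}\le r_k\le C(1+4^kt)^{-5},\qquad0\le1-r_k\le C4^kt.$$
Its zeros are transcendental and the eigenvalues of $D$ are algebraic, so $r_k(D)$ is positive definite. With $2^k=\ell_j/64$, put
$$R_j=r_k(D),\qquad C_j=(1-R_j)/D,\qquad\Gamma_j=C_{j+1}-C_j .$$
These are nonnegative polynomials in $D$. The operators $R_j$ and $C_j$ have range less than $\ell_j/10$, and $C_j^{-1}>D$.

The kernel of a polynomial in $D$ is the sum over mirror images of its kernel on $\mathbb Z^2$. On $\mathbb Z^2$, Fourier integration gives $|\nabla^mR_j|\le C\ell_j^{-m-2}$ for $m\le3$, and, for $m\le 8$,
$$|\nabla^m(R_jC_j)|\le C\ell_j^{-m},\qquad|\nabla^m\gamma_k|\le C2^{-km},\quad\text{where }\gamma_k=(r_k-r_{k+1})(D)/D.\tag{3.1}$$
It also gives $\sum_{i<k}\gamma_i(0)=\frac1{2\pi}\log2^k+O(1)$. Since $\gamma_k(x)$ vanishes for $|x|>10\cdot2^k$, it follows that
$$|C_j|\le C\log\ell_j,\qquad|\nabla^mC_j(x)|\le C(1+|x|)^{-m}\quad(m=1,2).\tag{3.2}$$
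Moreover $\gamma_k(x)\ge-C|x|2^{-k}$, so any sum of consecutive $\gamma_k$ is bounded below by $-C$. Therefore, on $\Lambda$, the operator $\Gamma=\sum_{k\le i<k'}\gamma_i$ with $2^{k'}\le\ell_{j+1}/64$ satisfies, at scale $j+1$,
$$|\nabla^m\Gamma|\le C2^{-km}\quad(m=1,2),\qquad\Gamma(x,x)\ge\tfrac1{2\pi}\log2^{k'-k}-C.\tag{3.3}$$

### 3.2. Regulators

Cut each side of $\Lambda$ at the multiples of $\ell_j$, omitting the last cut if it leaves an interval shorter than $\ell_j$. This defines nested partitions into *$j$-blocks*. A *$j$-polymer* $X$ is a union of $|X|$ such blocks. Blocks that share a corner count as touching. Let $X^*$ be the set of points of $\Lambda$ within sup-distance $\ell_j/8$ of $X$. For complex $f$, real $\varphi$ and a $j$-block $B$, put
$$\|f\|_{j,X}=\max_{0\le m\le2}\ell_j^m\max|\nabla^mf|,\qquad S(B,\varphi)=\sum_{m=1}^4\ell_j^{m-2}\sum|\nabla^m\varphi| .$$
The inner maximum runs over the differences supported in $X^*$, and the inner sum over those supported in $B^*$. By the discrete embedding $W^{2,1}\subset L^\infty$,
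$$\ell_j^m|\nabla^m\varphi|\le CS(B,\varphi)\quad\text{on }B^*,\qquad m=1,2.\tag{3.4}$$

Let $\zeta_-,\zeta_{j_0},\zeta_{j_0+1},\dots$ be independent centered Gaussian fields with covariances $C_{j_0},\Gamma_{j_0},\Gamma_{j_0+1},\dots$. Given $j$ and $\varphi$, put $\varphi_i=\varphi+\sum_{i\le k<j}\zeta_k$ and $\varphi_-=\varphi_{j_0}+\zeta_-$. A *label* $\omega$ of order $j$ is a finite set of edges and of $i$-blocks, $j_0\le i\le j$. With $\Psi(t)=\exp\frac12(|t|-1)_+^2$, define
$$G_j^\omega(\varphi)=\mathbb E\Big[\prod_{e\in\omega}\Psi(\partial_e\varphi_-)\ \prod_{i}\prod_{i\text{-blocks }B\in\omega}e^{\,i^{-2}S(B,\varphi_i)}\Big].$$
Since $C_j^{-1}>D$, the integrand is in $L^p$ for some $p>1$, locally uniformly in $\varphi$. This justifies the complex translations and the passages to the limit below. For labels of order $j$,
$$\mathbb E\,G^\omega_j(\varphi+\zeta_j)=G^\omega_{j+1}(\varphi).\tag{3.5}$$
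We say that $\omega$ is *carried by* $X$ if its edges, and the sets $B^*$ for its blocks, lie in $X^*$. If $\omega,\omega'$ are carried by non-touching $j$-polymers, the finite range gives
$$G_j^\omega G_j^{\omega'}=G_j^{\omega\cup\omega'}.\tag{3.6}$$

The factor $\Psi$ cancels the whole Gaussian decay of an edge variable. The next lemma shows that the remaining exponential decay is enough.

**Lemma 3.1.** *There is an absolute $H\geq 1$ such that, if $\varphi$ is Gaussian with covariance $R_jD^{-1}$ and $\omega$ has order $j$, then*
$$G_j^\omega(0)\le\mathbb E\,G_j^\omega(\varphi)\le H^{|\omega|}.$$

*Proof:* The first inequality is Jensen's, since $G^\omega_j$ is convex.

For the second, work modulo constants. The field $\varphi_-$ has covariance $D^{-1}$. We have $\varphi_i=R_i\varphi_-+\chi_i$, where the family $(\chi_i)$ is independent of $\varphi_-$ and $\chi_i$ has covariance $R_iC_i$. By the kernel bounds, for $1\le m\le4$,
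$$\ell_i^m\nabla^m\varphi_i(x)=\sum_ec_e\,\partial_e\varphi_-+\ell_i^m\nabla^m\chi_i(x).\tag{3.7}$$
Here $|c_e|\le C/\ell_i$, the $c_e$ vanish beyond distance $\ell_i/10$ from $x$, and the last term has bounded variance.

Through (3.7) the integrand becomes a log-convex function of the vector $(\partial_e\varphi_-)_e$. The covariance of this vector is an orthogonal projection. We can therefore add an independent Gaussian vector so that the sum is a family $(\xi_e)$ of independent standard variables. By convexity this increases the expectation.

Now absorb $\prod_{e\in\omega}\Psi(\xi_e)$ into the law of $\xi$, at the cost of a factor $C^{|\omega|}$. The $\xi_e$ remain independent and symmetric, and $\mathbb Ee^{u\xi_e}\le e^{Cu^2}$ for $|u|\le\frac12$. The variable $S(B,\varphi_i)$ is at most $C$ times an average of moduli of the forms (3.7). By Jensen's inequality, $\mathbb Ee^{cS(B,\varphi_i)}\le C$ for an absolute $c>0$.

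Split the $i$-blocks into four parity classes. Within each class the variables $S(B,\varphi_i)$ are independent. For $j_0$ large we have $\sum_{i\ge j_0}4/(ci^2)\le1$. Hölder's inequality, with exponent $ci^2$ for each class of scale $i$, then gives the bound $C^{|\omega|}$. ∎

### 3.3. Activities

An *activity* $F$ of scale $j$ assigns to each $\Lambda$ and each connected $j$-polymer $X$ an entire function $F(X,\varphi)$ of $\varphi|_{X^*}$, invariant under $\varphi\mapsto\varphi+b$. We extend it multiplicatively over connected components, with $F(\emptyset)=1$, and put
$$\Xi(F)=\sum_XF(X).$$
Fourier expansion in the constant mode gives $F=\sum_{q\in\mathbb Z}F_q$. The part $F_q$ has *charge* $q$, that is, $F_q(X,\varphi+c)=e^{i\nu qc}F_q(X,\varphi)$ for constants $c\in\mathbb C$.

Let $\|F(X)\|$ be the infimum of $\sum_\omega c_\omega H^{|\omega|}$ over all families $c_\omega\ge0$, indexed by the labels of order $j$ carried by $X$, such that
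$$|F(X,\varphi+f)|\le\sum_\omega c_\omega G_j^\omega(\varphi)\qquad\text{for all real }\varphi\text{ and }\|f\|_{j,X}<1.\tag{3.8}$$
Then put
$$\|F\|=\sum_q\ \sup_{\Lambda,\ X\text{ connected}}M_j^{|X|-1}\|F_q(X)\|.$$

A *bulk* polymer is one at distance at least $3\ell_j$ from $\mathbb Z^2\setminus\Lambda$. We write $\|F\|^\circ$ when the supremum is restricted to bulk polymers. We call $F$ *regular* if, on bulk polymers, it coincides with an activity on $\mathbb Z^2$ that is independent of $\Lambda$ and covariant under the symmetries of the grid of blocks.

## 4. THE RENORMALIZATION MAP

Fix $j$. Write $L=L_j$ and $F^\sharp(X,\varphi)=\mathbb EF(X,\varphi+\zeta_j)$.

To a connected $j$-polymer $V$ we associate a connected $(j+1)$-polymer $\overline V$. If $|V|\le100$, choose a block of $V$ uniformly at random, and let $\overline V$ be the $(j+1)$-block containing it. (The random choice preserves the lattice symmetries.) Otherwise let $\overline V$ be the union of the $(j+1)$-blocks meeting $V$. Then
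$$V^*\subset\overline V^{\,*},\qquad|\overline V|\le\max(1,|V|/2).\tag{4.1}$$
To check the inequality for $|V|>100$, run through $V$ in $2|V|$ steps and cut the walk into pieces of $L/4$ steps. Each piece meets at most four $(j+1)$-blocks, so $|\overline V|\le4+32|V|/L$.

For general $V$ take the union over its components, with independent choices. Put $e_B=F_0^\sharp(B,0)$ for each $j$-block $B$, and define
$$(TF)(U,\varphi)=\sum_{X,Y}\operatorname{Prob}\big(\overline{X\cup Y}=U\big)\,F^\sharp(X,\varphi)\prod_{B\subset Y}(-e_B),\tag{4.2}$$
where $X$ and $Y$ run over all $j$-polymers.

**Lemma 4.1.** *$TF$ is an activity of scale $j+1$, and*
$$\Xi(TF)(\varphi)=\prod_B(1-e_B)\cdot\mathbb E\,\Xi(F)(\varphi+\zeta_j).$$
*The map $T$ preserves regularity and evenness in $\varphi$. We have $TF=\sum_{p\ge1}T_p(F,\dots,F)$, where $T_p$ is $p$-linear, adds the charges of its arguments, and has norm at most $M_j^{2p}$. The part of $T_1$ that comes from polymers with at least two blocks has norm at most $M_j^{-1/3}$. These bounds also hold for $\|\cdot\|^\circ$.*

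*Proof:* The terms of (4.2) involve only polymers with $(X\cup Y)^*\subset U^*$. Since $\Gamma_j$ has range less than $\ell_{j+1}/10$, (4.2) factorizes over the components of $U$. Summing over $U$ gives the identity. If $U$ is a bulk polymer, only bulk polymers and the covariance of $\mathbb Z^2$ enter. This gives the statements on regularity and on $\|\cdot\|^\circ$.

Let $T_p$ collect the terms for which $|Y|$ plus the number of components $X_i$ of $X$ equals $p$. We polarize by averaging over the orderings of these $p$ objects. By Lemma 3.1, $|e_B|\le\|F_0(B)\|$. By (3.5) and (3.6), the norm of a term is at most the product of the norms of its factors.

Put $k=\sum_i(|X_i|-1)$. By (4.1),
$$|U|\le\tfrac12(p+|X\cup Y|)\le p+k/2.$$
Each object has a root among at most $CL^2|U|$ blocks, and there are at most $C^m$ connected polymers of $m$ blocks with a given root. Using $|U|^p/p!\le e^{|U|}$, we obtain
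$$\|T_p\|\le\Big(CL^2M_{j+1}\sum_{k\ge0}\big(CM_{j+1}^{1/2}/M_j\big)^k\Big)^p\le M_j^{2p}.$$
If $p=1$ and $k\ge1$, then $|U|-1\le k/2$, and the same count gives $CL^2M_{j+1}^{1/2}/M_j\le M_j^{-1/3}$. ∎

We now estimate $T_1$ more precisely. Define two activities that vanish on polymers of more than one block:
$$Q(B,\varphi)=\tfrac12\sum_{x\in B}\sum_{x'\sim x}(\varphi_x-\varphi_{x'})^2,\qquad\mathcal V_j(B,\varphi)=\ell_j^{-2}\sum_{x\in B}e^{i\nu\varphi_x}.$$

**Lemma 4.2.** *Let $F$ have charge $q$, and let $\nu\ge100$.*

*(i) If $q=0$ and $F$ is even, then*
$$\|T_1F\|\le L^{-1+o(1)}\|F\|+CL^2\|F\|^\circ.$$
*If $F$ is also regular, there is a number $s'(F)$ with $|s'|\le C\|F\|^\circ$ and $\|T_1F-s'Q\|^\circ\le L^{-1+o(1)}\|F\|^\circ$.*

*(ii) If $q\ne0$, then $\|T_1F\|\le L^{-2}\|F\|$, and likewise for $\|\cdot\|^\circ$.*

*(iii) If $|q|\ge m\ge1$, then $\|T_1F\|\le L^{2-\pi Km^2+o(1)}\|F\|$.*

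*(iv) If $q=1$, then*
$$\|T_1F\|\le L^{-\lambda-1+o(1)}\|F\|+CL^2\|F\|^\circ.$$
*If $F$ is also regular, there is a number $t$ with $|t|\le L^2\|F\|^\circ$ and $\|T_1F-t\mathcal V_{j+1}\|^\circ\le L^{-\lambda-1+o(1)}\|F\|^\circ$.*

*Here $o(1)$ refers to $j\to\infty$. It is absolute in (i), and depends only on $\nu$ and $m$ in (iii) and (iv).*

*Proof:* The factor $M_j^{-1/3}$ is smaller than any power of $L$. By Lemma 4.1 it is therefore enough to estimate $\sum_{B\subset U}(F^\sharp(B)-e_B)$ for a $(j+1)$-block $U$. This sum has at most $CL^2$ terms, of which at most $CL$ are not bulk blocks.

Fix $B\subset U$, a point $x_0\in B$, and a majorant (3.8) for $F(B)$. Put
$$\mathfrak n=\sum c_\omega H^{|\omega|},\qquad\mathfrak M(\varphi)=\mathfrak n+\sum c_\omega G^\omega_{j+1}(\varphi),\qquad\varpi=1+S(U,\varphi).$$
Since $\varpi^3\le Cj^6e^{(j+1)^{-2}S(U,\varphi)}$, a function bounded by $\varpi^3\mathfrak M$ has norm at most $Cj^6\mathfrak n$ at scale $j+1$: one adds $U$ to each label.

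Let $\psi=\varphi+f$ with $\|f\|_{j+1,U}<1$. By (3.4),
$$\|\psi-\psi(x_0)\|_{j,B}\le C\varpi/L,\qquad\|\psi-\psi_{\rm aff}\|_{j,B}\le C\varpi/L^2\tag{4.3}$$
for a suitable affine function $\psi_{\rm aff}$.

*Neutral case.* By Lemma 3.1, $F^\sharp(B)$ is bounded by $\mathfrak n$ on the unit ball of $\|\cdot\|_{j,B}$. For $k\le3$ we claim that its Taylor remainder at $0$, after the terms of degree less than $k$, is at most
$$C(\varpi/L)^k\,\mathfrak M(\varphi)\tag{4.4}$$
at the point $\psi$. Let $r=\|\psi-\psi(x_0)\|_{j,B}$. If $r\le\frac12$, Cauchy's estimates bound the remainder by $2r^k\mathfrak n$. If $r>\frac12$, the function and the Taylor polynomial are each bounded by $Cr^k\mathfrak M(\varphi)$. In both cases (4.3) gives the claim.

The constant term is $e_B$, and the linear term vanishes by evenness. Applying (4.4) with $k=2$ to the non-bulk blocks gives the first part of (i).

For a bulk block and regular $F$, the symmetry of the square shows that the quadratic term agrees with $s'Q(B)$ on affine functions. Here $s'$ does not depend on $B$ or $\Lambda$, and $|s'|\le C\mathfrak n$. The difference of these two quadratic forms vanishes on affine functions, so by (4.3) it is at most $C\mathfrak n\varpi^2/L^3$ at $\psi$. Together with (4.4) for $k=3$, this proves (i).

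*Charged case.* Let $\Gamma$ be the part of $\Gamma_j$ made of the $\gamma_k$ with $2^k\ge j\ell_j$. By (3.3),
$$\|\Gamma(\cdot,x_0)-\Gamma(x_0,x_0)\|_{j,B}\le C/j,\qquad\Gamma(x_0,x_0)\ge\tfrac1{2\pi}\log L-C\log j.$$
Suppose $q>0$; the other sign is symmetric. Let $\zeta$ be the component of $\zeta_j$ with covariance $\Gamma$, and translate it by $i\tau\Gamma(\cdot,x_0)$, where $0<\tau\le\sqrt j$. The Gaussian density produces the factor $\exp(-i\tau\zeta(x_0)+\frac12\tau^2\Gamma(x_0,x_0))$. The constant part of the translation comes out through the charge relation. The remaining part is an admissible perturbation in (3.8). Hence, if $|f(x_0)|\le1$ and $\|f-f(x_0)\|_{j,B}\le\frac12$,
$$|F^\sharp(B,\varphi+f)|\le\exp\big(\nu q-\tau(\nu q-\tau/2)\Gamma(x_0,x_0)\big)\sum c_\omega G^\omega_{j+1}(\varphi).\tag{4.5}$$
The choice $\tau=1$ gives (ii). The choice $\tau=\nu m$, allowed for large $j$, gives (iii), because $\nu^2/4\pi=\pi K$.

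For $q=1$, write $F^\sharp(B,\psi)=e^{i\nu\psi(x_0)}F^\sharp(B,\psi-\psi(x_0))$. By (4.5) each block contributes $L^{-\pi K+o(1)}\mathfrak n$, which gives the first part of (iv). The argument for (4.4), with $k=1$ and the bound (4.5), replaces the second factor by $F^\sharp(B,0)$ with an error $L^{-\pi K-1+o(1)}\varpi\mathfrak M$. By (4.3), replacing $e^{i\nu\psi(x_0)}$ by $\mathcal V_j(B,\psi)$ causes an error of the same size. Summing over $B\subset U$ gives (iv), with $t=L^2F^\sharp(B,0)$. ∎

## 5. RENORMALIZED STIFFNESS AND VORTEX FUGACITY

From now on $j_0$ is fixed, and constants may depend on it. Let $\varepsilon=\beta^{-3/4}$, and introduce a parameter $|s|\le\varepsilon$ by
$$K=\beta-\tfrac14-2\beta s.$$
With $p_C$ the centered Gaussian density of covariance $C$, put
$$\mathcal Z_j(\varphi)=b^{|\Lambda|}\sum_{\psi\in(b\mathbb Z)^\Lambda}p_{C_j}(\psi-\varphi)\prod_ew(\partial_e\psi).\tag{5.1}$$
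The sum converges because $w(t)\le e^{t^2/2}$ and $C_j^{-1}>D$. We have $\mathcal Z_{j+1}=\mathbb E\mathcal Z_j(\cdot+\zeta_j)$.

### 5.1. The Initial Activity

Let $\Psi_0(t)=\exp\frac12(|t|-2)_+^2$, so that $\Psi_0(t+t')\le\Psi(t)$ for $|t'|\le1$.

**Lemma 5.1.** *For $\beta$ large, uniformly in $t\in b\mathbb Z$,*
$$w(t)=1+st^2+\frac{t^4-3t^2}{24\beta}+O(\varepsilon^2\Psi_0(t)).$$

*Proof:* Let $t\ge0$. By periodicity we may shift the contour in the integral for the Bessel function:
$$I_{t/b}(\beta)=\frac{be^\beta}{2\pi}\int_{-\pi/b+2i}^{\pi/b+2i}e^{\beta(\cos bv-1)}e^{itv}\,dv .$$
On this segment $|e^{itv}|=e^{-2t}$. Since $\beta b^2=1+2s+\frac1{4\beta}+O(\varepsilon^2)$,
$$e^{\beta(\cos bv-1)}=e^{-v^2/2}\Big(1-\Big(s+\frac1{8\beta}\Big)v^2+\frac{v^4}{24\beta}\Big)+O(\varepsilon^2e^{-c|v|^2}).$$
This follows from Taylor's formula for $|v|\le\beta^{1/8}$, and from the Gaussian decay of both sides otherwise. The Fourier transform turns the factors $v^2$ and $v^4$ into $1-t^2$ and $t^4-6t^2+3$. It remains to divide by the value at $t=0$. ∎

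Let $v_j=\frac12R_j(0)\le C\ell_j^{-2}$, computed on $\mathbb Z^2$. Thus $\frac12-v_j$ is the variance of an edge difference under $C_j$. On single blocks put
$$P_j(B,\varphi)=\frac1{48\beta}\sum_{x\in B}\sum_{x'\sim x}\big((\varphi_x-\varphi_{x'})^4-6v_j(\varphi_x-\varphi_{x'})^2\big).$$
In the bulk, $T_1Q=Q$ and $T_1P_j=P_{j+1}$, and $T_1$ annihilates constants on single blocks. By (3.4), $\|Q\|\le Cj^4$ and $\|P_j\|\le Cj^8\beta^{-1}\ell_j^{-2}$.

**Lemma 5.2.** *For $\beta$ large, $\mathcal Z_{j_0}=\Xi(F_{j_0})$ for a real, even, regular activity $F_{j_0}$. For a constant $c_*=O(\varepsilon)$ on single blocks,*
$$\|F_{j_0}\|\le C\varepsilon,\qquad\|F_{j_0}-c_*-sQ-P_{j_0}\|^\circ\le C\varepsilon^2.$$

*Proof:* We have $C_{j_0}\ge\gamma_0\ge\kappa:=1/4\pi$. Consider first (5.1) with covariance $\kappa$ in place of $C_{j_0}$.

Write $w=1+(w-1)$ and expand the product. Attach each selected edge to one of its two endpoints, with weight $\frac12$ for each choice. At a point that belongs to no selected edge, Poisson's formula turns the sum over $\psi_x$ into
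$$\sum_qe^{-\kappa\nu^2q^2/2+i\nu q\varphi_x}=1+O(e^{-c\beta}),\qquad|\operatorname{Im}\varphi_x|\le2.$$
Expand these factors around $1$ as well. Group the terms according to the union $X$ of the blocks that contain a selected point or a point of attachment. Finally convolve with the covariance $C_{j_0}-\kappa$. The result $F_{j_0}(X)$ factorizes over components, and is real, even and regular.

Consider a term with a set $\omega$ of selected edges and $k$ selected points. Evaluate it at $\varphi+f+ic$, where $\|f\|_{j_0,X}<1$ and $c\in[-1,1]$. The imaginary part changes each one-point density by a bounded factor, and $|w-1|\le C\varepsilon\Psi_0$.

The logarithm of $\prod\Psi_0\prod p_\kappa$ becomes convex in $\psi$ after adding $|\psi|^2/2\kappa$. By Jensen's inequality on cubes of side $b$, the lattice sum is at most $C^{|\omega|}$ times the corresponding integral. The term is thus bounded by
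$$(C\varepsilon)^{|\omega|+2k}G_{j_0}^\omega(\varphi).$$
Taking $c=\pm1$ gives an additional factor $e^{-\nu|q|}$ for its part of charge $q$.

A polymer $X$ receives at most $C^{|X|}$ terms, each with $|\omega|+k\ge|X|$. Hence $\|F_{j_0}\|\le C\varepsilon$, and the terms with $|\omega|+2k\ge2$ have total norm $O(\varepsilon^2)$.

For the terms consisting of one edge, use Lemma 5.1. Poisson's formula replaces the lattice sum of the polynomial part by its Gaussian integral, with an error of norm $O(e^{-c\beta})$. In the bulk this gives $c_*+sQ+P_{j_0}$. ∎

### 5.2. The Stiffness

Put $F_{j+1}=TF_j$. We shall use several times the elementary fact that
$$x_{j+1}\le L_j^{-p+o(1)}x_j+\ell_j^{-p+o(1)}\quad\text{implies}\quad x_j\le\ell_j^{-p+o(1)}.\tag{5.2}$$

**Proposition 5.3.** *For $\beta$ large there is $s=O(\beta^{-9/8})$ such that $\|F_j\|<1$ for all $j$, and $\|F_j\|\le\ell_j^{-1+o(1)}$.*

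*Proof:* In the bulk write $F_j=s_jQ+P_j+F'_j$, with the additional term $c_*$ when $j=j_0$. Here $s_{j_0}=s$ and $s_{j+1}=s_j+s'(F'_{j,0})$. Put $\varepsilon_j=\varepsilon\ell_j^{-1/2}$.

Suppose that $|s_j|\le\varepsilon_j$ and $\|F'_j\|^\circ\le\varepsilon_j^{3/2}$. The second condition holds at $j_0$ by Lemma 5.2. Then $\|F_j\|^\circ\le Cj^8\varepsilon_j$, and Lemmas 4.1 and 4.2(i), (ii) give
$$\|F'_{j+1}\|^\circ\le L_j^{-1+o(1)}\|F'_j\|^\circ+Cj^{16}M_j^4\varepsilon_j^2,\qquad|s_{j+1}-s_j|\le C\|F'_j\|^\circ.\tag{5.3}$$
By the choice of $j_0$, the first coefficient is at most $\frac12L_j^{-3/4}$. For $\beta$ large, the second term is at most $\frac12\varepsilon_{j+1}^{3/2}$ for all $j$. So $\|F'_{j+1}\|^\circ\le\varepsilon_{j+1}^{3/2}$ and $|s_{j+1}-s_j|\le\varepsilon_j/2$.

Each $s_j$ is real and continuous in $s$. Indeed, $F_j(X)$ is a finite combination of Gaussian convolutions of the initial terms, with coefficients polynomial in the earlier $e_B$. These convolutions are lattice sums that converge locally uniformly in $s$ and in complex $\varphi$.

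By the intermediate value theorem, there are nested closed intervals on which the two conditions hold up to index $j$, and which $s_j$ maps onto $[-\varepsilon_j,\varepsilon_j]$. Take $s$ in their intersection. Since $s_j\to0$,
$$|s|\le C\sum_j\varepsilon_j^{3/2}=O(\beta^{-9/8}).$$
By (5.2) and (5.3), $\|F'_j\|^\circ$, $|s_j|$ and $\|F_j\|^\circ$ are all at most $\ell_j^{-1+o(1)}$.

For the full norm, the same lemmas give
$$\|F_{j+1}\|\le L_j^{-1+o(1)}\|F_j\|+CL_j^2\|F_j\|^\circ+2M_j^4\|F_j\|^2\tag{5.4}$$
as long as $M_j^2\|F_j\|\le\frac12$. For $\beta$ large, induction yields $\|F_j\|\le\varepsilon_j^{2/3}$. The last term can then be absorbed into the first, and (5.2) applies. ∎

We fix this value of $s$, so that $K=\beta-\frac14+O(\beta^{-1/8})$. From now on, constants and $o(1)$ terms may depend on $\beta$ and on the charges considered.

### 5.3. The Charged Sectors

We compare $F_j$ with a gas that has only positive unit charges. Put
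$$\hat F_{j_0}(X,\varphi)=\mathbb E\prod_{B\subset X}\Big(\exp\sum_{x\in B}e^{i\nu(\varphi+\zeta_-)_x}-1\Big),\qquad\hat F_{j+1}=T\hat F_j.$$
These activities are regular and have only positive charges, so $e_B=0$. Each $\hat F_{j+1,q}$ is a polynomial in $\hat F_{j,1},\dots,\hat F_{j,q}$, and has finite norm. By Lemma 4.1, the part of charge $d$ of $\Xi(\hat F_j)$ is
$$\Xi(\hat F_j)_d(\varphi)=\frac1{d!}\sum_{a\in\Lambda^d}\exp\Big(i\nu(\delta_a,\varphi)-\frac{\nu^2}2(\delta_a,C_j\delta_a)\Big).\tag{5.5}$$
In the bulk, $\hat F_{j,1}=t_j\mathcal V_j$ with $t_j=\ell_j^2e^{-\nu^2C_j(0)/2}\asymp\ell_j^{-\lambda}$.

**Proposition 5.4.** *(i) For each $q\ge0$ we have $\|F_{j,q}\|\le\ell_j^{-\lambda q+o(1)}$. For any sequence $\Theta_j=\ell_j^{o(1)}$,*
$$\sum_{p\ge1}\Theta_j^p\sum_{\substack{q_1+\dots+q_p=q\\ \text{some }q_i\le0}}\ \prod_i\|F_{j,q_i}\|\le\ell_j^{-\lambda q-1+o(1)}.\tag{5.6}$$

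*(ii) There is $z_0\in\mathbb C$ such that, for each $q\ge1$,*
$$\|F_{j,q}-z_0^q\hat F_{j,q}\|\le\ell_j^{-\lambda q-1+o(1)}.\tag{5.7}$$

*Proof:* (i) Fix $\eta\in(0,\frac12)$ and put $\lambda'=\lambda-2\eta$. For $j\ge j_1$ let
$$x_j=\sum_{k\in\mathbb Z}(\ell_j/\ell_{j_1})^{\lambda'\min(|k|,q+1)}\|F_{j,k}\|.$$
These weights are submultiplicative in $k$. We have $2-\pi Km^2\le-\lambda m$ for $m\ge1$. Use Lemma 4.2(iii) for the charged terms and Proposition 5.3 for the neutral term. If $j_1$ is large and $M_j^2x_j\le\frac12$, we get
$$x_{j+1}\le L_j^{-\eta}x_j+\ell_j^{-1+o(1)}+2L_j^{\lambda(q+1)}M_j^4x_j^2 .$$
Since $x_{j_1}=\|F_{j_1}\|$, induction gives $x_j\le\ell_j^{-\eta/2}$ for $j_1$ large. As $\eta$ is arbitrary, the first assertion follows.

The terms of (5.6) with a neutral factor sum to at most
$$C\ell_j^{-\lambda'q}\|F_{j,0}\|\sum_pp\,\Theta_j^px_j^{p-1}.$$
If some $q_i$ is negative, the positive charges add up to at least $q+1$. Those terms sum to at most $C\ell_j^{-\lambda'(q+1)}\sum_p(\Theta_jx_j)^p$. Letting $\eta\to0$ proves (5.6).

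(ii) Consider first $q=1$. If $p\ge2$ charges add up to $1$, one of them is nonpositive. So by (5.6), $F_{j+1,1}-T_1F_{j,1}$ has norm at most $\ell_j^{-\lambda-1+o(1)}$. On the other hand $\hat F_{j+1,1}=T_1\hat F_{j,1}$ exactly.

Put $\Delta_j=F_{j,1}-z^{(j)}\hat F_{j,1}$, where $z^{(j_0)}=0$ and $z^{(j+1)}=z^{(j)}+t/t_{j+1}$. Here $t$ is the number that Lemma 4.2(iv) associates with $\Delta_j$. Then
$$\|\Delta_{j+1}\|^\circ\le L_j^{-\lambda-1+o(1)}\|\Delta_j\|^\circ+\ell_j^{-\lambda-1+o(1)} .$$
By (5.2), $\|\Delta_j\|^\circ\le\ell_j^{-\lambda-1+o(1)}$. Hence $z^{(j)}$ converges to a limit $z_0$ at the rate $\ell_j^{-1+o(1)}$. This proves (5.7) for $\|\cdot\|^\circ$. The first inequality of Lemma 4.2(iv), applied to $F_{j,1}-z_0\hat F_{j,1}$, and (5.2) extend it to the full norm.

For $q\ge2$ we argue by induction on $q$, and subtract the two recursions. The linear term contracts by $L_j^{2-\pi Kq^2+o(1)}\le L_j^{-\lambda q-1}$. The terms with a nonpositive charge are covered by (5.6). There remain finitely many terms, in which all charges lie between $1$ and $q-1$. In these we replace $F_{j,q_i}$ by $z_0^{q_i}\hat F_{j,q_i}$, one factor at a time. By (i) and the induction hypothesis, the error is at most $\ell_j^{-\lambda q-1+o(1)}$. We conclude by (5.2). ∎

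## 6. PARTITION FUNCTION AND MAGNETIZATION

We now prove Proposition 2.1. Let $n$ be the largest integer with $\ell_{n+1}\le N$. Then $\ell_n=N^{1-o(1)}$ and $\ell_n/N\le2^{-n}$.

### 6.1. Proof of (2.2)

Let $\varphi$ be Gaussian with covariance $R_nD^{-1}$. The factor $e^{-(\psi,D\psi)/2}$ in (2.4) is proportional to $\int_{\mathbb R}\mathbb E\,p_{C_n}(\psi-\varphi-c)\,dc$. Since $d$ is an integer, we may sum over all $\psi\in(b\mathbb Z)^\Lambda$ and restrict $c$ to $[0,b]$. We complete the square:
$$e^{-i\nu(\rho,x)}p_{C_n}(x)=e^{-\nu^2(\rho,C_n\rho)/2}\,p_{C_n}(x+i\nu C_n\rho).$$
The integral over $c$ then selects the part of charge $d$. Since $\mathcal Z_n$ is a constant multiple of $\Xi(F_n)$,
$$Z_N(g,A)=\mathcal N\,e^{-\nu^2(\rho,C_n\rho)/2}\;\mathbb E\Big[e^{-i\nu(\rho,\varphi)}\,\Xi(F_n)_d(\varphi-i\nu C_n\rho)\Big],\tag{6.1}$$
where $\mathcal N$ does not depend on $g$ or $A$.

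We check that the imaginary shift is admissible, by showing that
$$\|C_n\rho\|_{n,\Lambda}\le C\ell_nN^{-1}\log N\to0.\tag{6.2}$$
The part of $\rho$ due to $A$ is $O(N^{-2})$, and for it (6.2) follows from (3.2).

The part due to one side of $\Omega$ is supported on an extreme row of $\Lambda$. It is $O(N^{-1})$, and its differences along the row are $O(N^{-2})$, also after reflection. So (3.2) bounds the function, its first differences, and the second differences containing a tangential direction. A normal second difference is centered off the row, where $DC_n\rho=-R_n\rho=O(1/N\ell_n)$. It is therefore controlled by this quantity and by the tangential second difference. This proves (6.2).

Expand $\Xi(F_n)_d$ into connected components and their charges. By (3.6) and Lemma 3.1, the expected modulus of a product at the point $\varphi-i\nu C_n\rho$ is at most the product of the norms. There are $N^{o(1)}$ blocks of scale $n$. So the terms with $p$ components of charges $q_1,\dots,q_p$ contribute at most $(N^{o(1)})^p\prod_i\|F_{n,q_i}\|$.

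By (5.6) and (5.7), we may replace $\Xi(F_n)_d$ by $z_0^d\,\Xi(\hat F_n)_d$ in the expectation, with an error $N^{-\lambda d-1+o(1)}$. Inserting (5.5) and using $C_n+R_nD^{-1}=D^{-1}$ on functions of mean zero, we obtain
$$Z_N(g,A)=\mathcal N\Big(\frac{z_0^d}{d!}\sum_ae^{-K\mathcal E(a)}+O(N^{-\lambda d-1+o(1)})\Big).$$
The same estimates bound the main term in the bracket by $N^{-\lambda d+o(1)}$. For $g=1$ and $A=0$, the bracket is $1+O(N^{-1+o(1)})$. This proves (2.2). ∎

### 6.2. Proof of (2.3)

*Duality.* Let $m$ be the gradient of the lattice Dirichlet Green function with pole $y$. At distance $r$ from $y$,
$$|m|\le C/(1+r),\qquad|\nabla m|\le C/(1+r)^2,$$
with an absolute $C$. (Compare with the Green function of the nearest half-plane, reflect oddly across the sides, and use interior estimates for harmonic functions.) The field $m$ is orthogonal to every $\partial h$.

In the Fourier expansion of $Z^y_N(g)$, the integers $n_e$ must make $\sum n_e\nabla_e\theta+\theta_y$ independent of the interior angles. This means that $n+m=\partial h$ with $h\in\alpha+\mathbb Z^\Lambda$, for a fixed real function $\alpha$. We may evaluate the phase at $\theta=\Theta^a$, for any $a\in\Lambda^d$. Modulo $2\pi$ it equals
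$$\sum_e(\partial_eh-m_e)v^a_e+\Theta^a(y)=-2\pi(h,\rho)+2\pi(\alpha,\delta_a)+\Theta^a(y).$$
In particular,
$$e^{i\Theta^a(y)+2\pi i(\alpha,\delta_a)}\quad\text{does not depend on }a.\tag{6.3}$$
Moreover $\sum n_e^2=(h,Dh)+\sum m_e^2$. So $Z_N^y(g)$ is the product of the phase (6.3), a constant independent of $g$, and the sum of (2.4) with two changes: $\psi$ ranges over $b(\alpha+\mathbb Z^\Lambda)$, and the edge factors are $w(\partial_e\psi-bm_e)$.

*The modified flow.* Make these changes in (5.1). The construction of Lemma 5.2 gives an activity $F^y_{j_0}$ of norm $O(\varepsilon)$. In the reference gas, replace $e^{i\nu\varphi_x}$ by $e^{i\nu\varphi_x-2\pi i\alpha_x}$, which gives $\hat F^y_{j_0}$.

Call a $j$-polymer *far* if $X^*$ lies in a subrectangle of $\Lambda$ at distance at least $\ell_j$ from $y$. On such a rectangle $m=\partial u$, with $u\equiv\alpha$ modulo $\mathbb Z$. For a far block, $\|u-u(x_0)\|_{j,B}\le C$.

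Iterate (4.2), taking $e_B=F_0^\sharp(B,bu)$ on far blocks and $e_B=F_0^\sharp(B,0)$ on the others. A far polymer of scale $j+1$ receives contributions only from far polymers of scale $j$. By induction,
$$F^y_j(X,\varphi)=F_j(X,\varphi-bu),\qquad\hat F^y_j(X,\varphi)=\hat F_j(X,\varphi-bu)\qquad(X\text{ far}).\tag{6.4}$$

For these flows we use the norm (3.8) with $\|f\|_{j,X}<\frac12$, and include $y$ in the supremum. Since $Cb<\frac12$, the new $e_B$ is still bounded by the norm. Lemma 4.1, apart from its symmetry statements, holds with the same proof. So do (4.4), (4.5) and Lemma 4.2(ii), (iii), with the radii halved.

*Estimates.* By (6.4), the norms of $F^y_{j,q}$ and of $F^y_{j,1}-z_0\hat F^y_{j,1}$ on a far block are bounded by the corresponding original norms. There are at most $C$ blocks that are not far. On each of them, the neutral part contracts by $L_j^{-1+o(1)}$, by (4.4) with $k=1$, which does not use evenness. The part of charge one contracts by $L_j^{-\lambda-2+o(1)}$, by (4.5).

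Consequently (5.4) holds for $F_j^y$, with $\|F_j\|$ in place of $\|F_j\|^\circ$. For $\beta$ large it gives first $\|F^y_j\|\le\varepsilon_j^{1/2}$, and then $\|F^y_j\|\le\ell_j^{-1+o(1)}$. The proof of Proposition 5.4(i) used only this bound, Lemma 4.1 and Lemma 4.2(iii), so it applies to $F^y_j$.

Next, the difference $\Delta^y_j=F^y_{j,1}-z_0\hat F^y_{j,1}$ satisfies
$$\|\Delta^y_{j+1}\|\le L_j^{-\lambda-2+o(1)}\|\Delta^y_j\|+CL_j^2\|F_{j,1}-z_0\hat F_{j,1}\|+\ell_j^{-\lambda-1+o(1)}.$$
This gives (5.7) for $F_j^y$ and $q=1$, with the same $z_0$. The induction for $q\ge2$ is unchanged.

The computation of Sec. 6.1 now applies. The modified reference gas gives each term $e^{-K\mathcal E(a)}$ the factor $e^{-2\pi i(\alpha,\delta_a)}$. Multiplication by (6.3) turns this factor into $e^{i\Theta^a(y)}$. Dividing by the case $g=1$ gives (2.3). ∎

## 7. THE THERMODYNAMIC LIMIT

### 7.1. The Coulomb Energy

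By reflection, $D^{-1}(x,x')$ is a sum of four values of the Green function of a discrete torus. We use its standard asymptotics, which follow from those of the potential kernel of $\mathbb Z^2$ (see Ref. 17, Chap. 4):

- Away from the diagonal, $D^{-1}$ and $N\nabla D^{-1}$ converge to $G$ and $\nabla G$.
- Away from the boundary, $D^{-1}(x,x)=\frac1{2\pi}\log N+c_0+G^{\rm reg}(x/N)+o(1)$, with a universal $c_0$.
- Everywhere, $D^{-1}(x,x)\ge\frac1{2\pi}\log N-C$, and
$$-C\le D^{-1}(x,x')\le C\log\frac{CN}{1+|x-x'|},\qquad|\nabla D^{-1}(x,x')|\le\frac C{1+|x-x'|}.$$

It follows that $\mathcal E\ge\pi d\log N-C$ on $\Lambda^d$. If $a_N/N$ tends to a tuple $a$ of distinct interior points, then
$$\mathcal E(a_N)=\pi d\log N+2\pi^2c_0d+W_g(a)-\int j_a\cdot A+\tfrac12\|A-\Pi A\|_2^2+o(1).$$
Here $\Pi$ is the orthogonal projection onto gradients of $H^1_0$ functions. The last two terms come from the part $\operatorname{curl}A/2\pi$ of $\rho$, after integration by parts.

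Put $z=z_0e^{-2\pi^2Kc_0}$. By (2.2) and dominated convergence,
$$N^{\lambda d}\,\frac{Z_N(g,A)}{Z_N(1)}\longrightarrow\frac{z^d}{d!}\,e^{-\frac K2\|A-\Pi A\|_2^2}\int_{\Omega^d}e^{-KW_g(a)+K\int j_a\cdot A}\,da.\tag{7.1}$$
The case $d=1$ shows that $z\ge0$. It remains to exclude $z=0$.

### 7.2. Positivity of the Fugacity

**Lemma 7.1.** *Let $\Omega$ be the unit square, with center $x_c$, and let $g(x)=(x-x_c)/|x-x_c|$. For $\beta$ large there is $c(\beta)>0$ such that $Z_N(g)/Z_N(1)\ge c(\beta)N^{2-\pi\beta}$ for large $N$.*

*Proof:* Let $a$ run over the plaquette centers within distance $N/10$ of $Nx_c$. Let $\chi$ be smooth, equal to $0$ on $B(x_c,\frac14)$ and to $1$ outside $B(x_c,\frac13)$. Put
$$\vartheta_a(x)=\arg(x-a)+\chi(x/N)\arg\frac{x-Nx_c}{x-a}.$$
This configuration has boundary value $g$. With increments taken in $(-\pi,\pi]$, it satisfies $\sum_e(\nabla_e\vartheta_a)^2\le2\pi\log N+C$.

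Let $f_a$ be the density of $\theta+\vartheta_a$ when $\theta$ has law $\langle\cdot\rangle_1$, and let $\bar f$ be the average of the $f_a$. We use $\bar f$ in the Gibbs variational principle. By the symmetry $\theta\mapsto-\theta$,
$$\langle\cos\nabla_e(\theta+\vartheta_a)\rangle_1\ge\langle\cos\nabla_e\theta\rangle_1-\tfrac12(\nabla_e\vartheta_a)^2.$$
Therefore
$$\log\frac{Z_N(g)}{Z_N(1)}\ge\mathcal I-\pi\beta\log N-C\beta,\qquad\mathcal I=\operatorname{Av}_a\int f_a\log\frac{f_a}{\bar f}.$$
The inequalities of Jensen and Cauchy–Schwarz give
$$\mathcal I\ge-2\log\operatorname{Av}_a\int\sqrt{f_a\bar f}\ \ge-\log\operatorname{Av}_{a,a'}\int\sqrt{f_af_{a'}}.$$

Let $u_e\in(-\pi,\pi]$ be the increments of $\vartheta_a-\vartheta_{a'}$, and put $\beta_e=\beta\cos(u_e/2)\ge0$. Then
$$\int\sqrt{f_af_{a'}}=\frac1{Z_N(1)}\int\exp\sum_e\beta_e\cos(\nabla_e\theta+u_e/2).$$
Since the Fourier coefficients $I_n(\beta_e)$ are nonnegative, the integral increases when the shifts $u_e/2$ are removed. By Ginibre's inequality [14], $\langle\cos\nabla_e\theta\rangle$ in the resulting model is increasing in all couplings. It is thus at least $I_1(\beta_e)/I_0(\beta_e)$, which is nonnegative and exceeds $\frac12$ when $\beta_e\ge\beta/2$. Raising the couplings from $\beta_e$ to $\beta$, we find
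$$\int\sqrt{f_af_{a'}}\le\exp\Big(-c\beta\sum_eu_e^2\Big).$$

The field $u$ has circulation $2\pi$ along each lattice square around $a$ of radius between $C$ and $|a-a'|/2$. By Cauchy–Schwarz, $\sum u_e^2\ge c\log(1+|a-a'|)-C$. For $\beta$ large, the overlap is therefore at most $C(\beta)(1+|a-a'|)^{-3}$. This gives $\mathcal I\ge2\log N-C(\beta)$. ∎

*Proof of Theorem 1.1:* If $z_0=0$, then (2.2) gives $Z_N(g)/Z_N(1)\le N^{1-\pi K+o(1)}$ for $d=1$. By Lemma 7.1 this requires $\pi(\beta-K)\ge1$. But
$$\pi(\beta-K)=\pi/4+O(\beta^{-1/8})<1$$
for $\beta$ large. Hence $z>0$, and the theorem is (7.1) with $A=0$. ∎

### 7.3. Current and Magnetization

*Proof of Theorem 1.2:* (i) Since $A_e=O(1/N)$, Taylor's formula gives
$$\frac{Z_N(g,A)}{Z_N(g)}=\Big\langle\exp\Big(J_N(A)-\frac\beta2Y_N+O(1/N)\Big)\Big\rangle_g,\qquad Y_N=\sum_eA_e^2\cos\nabla_e\theta.\tag{7.2}$$

The variable $Y_N$ is bounded, and we claim that it tends to $c_\beta\|A\|_2^2$ in probability. Uniqueness of the translation invariant state implies that the pressure is differentiable in the horizontal and in the vertical coupling. Boundary conditions change the logarithm of the partition function of a square only by a surface term. By the exponential Chebyshev inequality, the average of $\cos\nabla_e\theta$ over the horizontal (or vertical) bonds of a macroscopic square tends to $c_\beta$ in probability, uniformly in the outside spins. Approximating $A$ by a step function proves the claim.

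By (7.1) and (7.2) applied to $2A$, the variables $e^{J_N(A)}$ are bounded in $L^2$. We may therefore replace $Y_N$ by its limit in (7.2). Since $z>0$, (7.1) yields
$$\langle e^{J_N(A)}\rangle_g\longrightarrow\exp\Big(\frac K2\|\Pi A\|_2^2+\frac{\beta c_\beta-K}2\|A\|_2^2\Big)\int e^{K\int j_a\cdot A}\,\mathbf P_g(da).$$
For $g=1$ the left side is at least $1$, by symmetry and Jensen's inequality. Taking $A\neq0$ divergence free shows that $\beta c_\beta\ge K$. The right side is then the Laplace transform of $\mathcal J(A)$. As $J_N$ is linear in $A$, the finite dimensional distributions converge.

(ii) The ratio of magnetizations is the quotient of (2.3) by (2.2), with $A=0$. Sum $v^{a_N}$ along a horizontal lattice segment from the boundary to $y_N$. For almost every $a$, the limiting segment avoids the vortices. Near the boundary, the gradient bound of Sec. 7.1 dominates $Nv^{a_N}$ by an integrable logarithm. Hence $e^{i\Theta^{a_N}(y_N)}\to u_a(y)$ when $a_N/N\to a$. Dominated convergence, as for (7.1), completes the proof. ∎
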